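# Random Projections for Convex Set Intersection: A Proof Without Martingales

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Nedić proved that random projections onto closed convex sets, taken with a diminishing stepsize, converge almost surely exactly when the average squared distance to the sets has a minimizer. She proved a similar equivalence for the unit stepsize and the existence of a common point. We give a short, self-contained proof of both equivalences under the original assumptions. It rests on one inequality between expectations and uses neither martingale theory nor differentiability. The main observation is that the squared excess residual and the coordinates of the iterates along the solution set have absolutely summable increments.

***Index Terms*—** Convex feasibility, random projection, almost sure convergence, bounded variation.

## I. Introduction

We consider a possibly infinite collection of closed convex sets in $\mathbb{R}^n$, and the method that repeatedly samples one set and moves toward its nearest point. The main result of Nedić [9, Propositions 2–5] is that the convergence of this method characterizes solvability. With a diminishing stepsize, the iterates converge almost surely if and only if the average residual has a minimizer. With the unit stepsize and finitely many sets, the iterates converge and the residual vanishes almost surely if and only if the sets intersect. Our objective is a simpler proof of these statements.

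The difficult case is the one in which a minimizer $z$ exists but the sets do not intersect. The distance from the iterates to $z$ is then not monotone, and martingale theory is normally used to show that its fluctuations cancel. We follow two other quantities, for which no cancellation is needed. The first is the squared excess of the root mean square residual over its minimum. Its convergence to zero puts every accumulation point in the solution set. The second is the component of the iterate parallel to the solution set. Its convergence leaves room for only one accumulation point. Both converge because their increments are absolutely summable.

The contribution of this paper is this argument, which treats both stepsizes at once. The proof in [9] uses the differentiability of the squared distance, the descent inequality for Lipschitz gradients, and three applications of the Robbins–Siegmund theorem [12]. We use none of these. Apart from elementary inequalities, we need only the variational characterization of a projection, the Fubini–Tonelli theorem and Fatou's lemma.

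The shortest earlier route to convergence that we know combines the one-step estimate for smooth convex losses, as in [13], with the stochastic quasi-Fejér principle [3, Proposition 2.3]. That principle consists of the Robbins–Siegmund theorem and a separability argument. The recent results [8, Proposition 5.2] and [4, Theorem 2.13] also rest on this machinery. They assume that a solution exists, so the converse needs a further argument. When the sets intersect, the distances to common points decrease along every path, and a proof without martingales is known [5, Theorem 3.6]. We know of no such earlier proof for sets that do not intersect.

Several of our ingredients are classical. Telescoping expected squared distances is standard in stochastic approximation. The fact that all minimizers have the same displacements from the sets goes back at least to Iusem and De Pierro [6] for finite collections; see also the proof of [4, Lemma 2.3]. Showing that a slowly varying quantity with a finite weighted sum tends to zero is a familiar step, carried out with martingales in [7]. Our estimate along the solution set is a stochastic relative of Raik's finite length theorem for Fejér monotone sequences; see [2, Proposition 5.10] and [1, Section 4]. The final step adapts arguments of Opial [10] and Ostrowski [11]. We prove everything that we use from these sources.

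Section II sets up the problem and derives the basic inequality. Section III proves the equivalence for the diminishing stepsize, and Section IV proves it for the unit stepsize. Section V contains some comments.

**Notation.** We write $x^Ty$ for the inner product, $\|x\|$ for the Euclidean norm, and $\Pi_i[x]$ for the projection of $x$ on the set $X_i$. The abbreviation *a.s.* means almost surely.

## II. Problem, Method, Assumptions

Let $\{X_i,\ i\in\mathscr I\}$ be a collection of subsets of $\mathbb{R}^n$, and let $\omega$ be a random index in $\mathscr I$. Define the displacements and the average residual by

$$r_i(x)=x-\Pi_i[x],\qquad \mathscr R(x)=\tfrac12\,\mathsf E\big[\|r_\omega(x)\|^2\big].$$

Let $\mathscr R^*$ be the infimum of $\mathscr R$ over $\mathbb{R}^n$, and let $X^*$ be the set of its minimizers, which may be empty. Given deterministic stepsizes $\alpha_k>0$, the method is

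$$x_k=x_{k-1}-\alpha_kg_k,\qquad g_k=r_{\omega_k}(x_{k-1}),\qquad k\ge1. \tag{1}$$

*Assumption 1:* Each $X_i$ is nonempty, closed and convex. For each $x$, the map $i\mapsto\Pi_i[x]$ is measurable and $\mathscr R(x)$ is finite.

*Assumption 2:* The indices $\omega_1,\omega_2,\ldots$ are independent copies of $\omega$. The initial point $x_0$ is independent of this sequence and has an arbitrary distribution.

Nonemptiness, measurability and finiteness are implicit in [9], where $\mathscr R$ is a real-valued function.

It is convenient to work with the root mean square residual, so we put

$$\rho(x)=\sqrt{2\mathscr R(x)},\qquad \rho_*=\sqrt{2\mathscr R^*},\qquad \rho_k=\rho(x_k).$$

Distance functions are 1-Lipschitz, so the triangle inequality in $L^2$ gives

$$|\rho(x)-\rho(y)|\le\|x-y\|. \tag{2}$$

The projection satisfies $r_i(x)^T(\Pi_i[x]-y)\ge0$ for all $y\in X_i$. Hence, for every $z\in\mathbb{R}^n$,

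$$s_k(z):=g_k^T\big(\Pi_{\omega_k}[x_{k-1}]-\Pi_{\omega_k}[z]\big)\ge0. \tag{3}$$

Since $\omega_k$ is independent of $x_{k-1}$, we may compute expectations by first averaging over $\omega_k$ with $x_{k-1}$ fixed. Denoting this average by $\mathsf E_k$ and using the Cauchy–Schwarz inequality, we have

$$\mathsf E_k\big[\|g_k\|^2\big]=\rho_{k-1}^2,\qquad \mathsf E_k\big[\|g_k\|\big]\le\rho_{k-1},\qquad \mathsf E_k\big[g_k^Tr_{\omega_k}(z)\big]\le\rho_{k-1}\rho(z). \tag{4}$$

The next lemma is our basic inequality. It retains the term $s_k(z)$, which will control the motion along $X^*$.

*Lemma 1:* Let Assumptions 1 and 2 hold, and let $x_0$ be deterministic. Then, for all $z\in\mathbb{R}^n$ and $t\ge1$,

$$\mathsf E\big[\|x_t-z\|^2\big]+\sum_{k=1}^t\alpha_k\,\mathsf E\Big[2s_k(z)+2\rho_{k-1}\big(\rho_{k-1}-\rho(z)\big)-\alpha_k\rho_{k-1}^2\Big]\le\|x_0-z\|^2. \tag{5}$$

*Proof:* By (2), (4) and induction, every $x_k$ and $g_k$ is square integrable. Writing $x_{k-1}-z=(\Pi_{\omega_k}[x_{k-1}]-\Pi_{\omega_k}[z])+g_k-r_{\omega_k}(z)$, we get from (1)

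$$\|x_k-z\|^2=\|x_{k-1}-z\|^2-2\alpha_k\big(s_k(z)+\|g_k\|^2-g_k^Tr_{\omega_k}(z)\big)+\alpha_k^2\|g_k\|^2.$$

Take expectations, apply (4), and sum over $k$. ∎

Every stepsize considered below satisfies $\alpha_k\le1$ for all $k$ beyond some $N$. Propositions 1 and 2 assert almost sure properties of the tail of $\{x_k\}$, and $x_N$ is independent of $\omega_{N+1},\omega_{N+2},\ldots$. By Fubini's theorem, we may fix the value of $x_N$ and restart the count there. Thus, *in those two proofs we assume that $x_0$ is deterministic and that $\alpha_k\le1$ for all $k$.*

## III. Existence of a Minimizer

We now consider the diminishing stepsize.

*Assumption 3:* We have $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

Our first result does not require a minimizer to exist.

*Proposition 1:* Under Assumptions 1–3, we have $\liminf_k\mathscr R(x_k)=\mathscr R^*$ a.s.

*Proof:* Using (3) and $2a(a-b)\ge a^2-b^2$ in (5), we obtain for all $z$ and $t$,

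$$\sum_{k=1}^t\alpha_k\Big((1-\alpha_k)\,\mathsf E[\rho_{k-1}^2]-\rho(z)^2\Big)\le\|x_0-z\|^2.$$

Since $\sum_k\alpha_k=\infty$ and $\alpha_k\to0$, it follows that $\liminf_k\mathsf E[\rho_k^2]\le\rho(z)^2$. As $z$ is arbitrary, $\liminf_k\mathsf E[\rho_k^2-\rho_*^2]=0$. Fatou's lemma, applied to the nonnegative variables $\rho_k^2-\rho_*^2$, gives the claim. ∎

We next prove convergence. The statement includes the unit stepsize, for use in Section IV.

*Proposition 2:* Let Assumptions 1 and 2 hold, and let $X^*\ne\emptyset$. Suppose either that Assumption 3 holds, or that $\alpha_k\equiv1$ and $\mathscr R^*=0$. Then $\{x_k\}$ converges a.s. to a random point of $X^*$.

*Proof:* In both cases, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2\rho_*^2<\infty$. Put

$$e_k=\rho_k-\rho_*\ge0,\qquad \delta_k=\|x_k-x_{k-1}\|=\alpha_k\|g_k\|.$$

We have

$$\rho_k^2\le\tfrac32\big(\rho_ke_k+\rho_*^2\big), \tag{6}$$

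since the right side exceeds the left by $\frac12(e_k^2-e_k\rho_*+\rho_*^2)\ge0$. For $z\in X^*$, relations (5) and (6) and the bound $\alpha_k\le1$ give, for all $t$,

$$\mathsf E\big[\|x_t-z\|^2\big]+\sum_{k=1}^t\alpha_k\,\mathsf E\big[2s_k(z)+\tfrac12\rho_{k-1}e_{k-1}\big]\le\|x_0-z\|^2+\tfrac32\sum_{k=1}^\infty\alpha_k^2\rho_*^2<\infty. \tag{7}$$

By (4), we have $\mathsf E[e_{k-1}\delta_k]\le\alpha_k\mathsf E[\rho_{k-1}e_{k-1}]$ and $\mathsf E[\delta_k^2]=\alpha_k^2\mathsf E[\rho_{k-1}^2]$. Also, $e_k^2\le\rho_ke_k$. So (6) and (7) show that the nonnegative series

$$\sum_k\alpha_ks_k(z),\qquad \sum_k\alpha_ke_{k-1}^2,\qquad \sum_k\big(2e_{k-1}\delta_k+\delta_k^2\big) \tag{8}$$

have finite expectations, and therefore converge a.s.

*Step 1: All accumulation points lie in $X^*$.* By (2), we have $|e_k-e_{k-1}|\le\delta_k$, so that

$$|e_k^2-e_{k-1}^2|\le2e_{k-1}\delta_k+\delta_k^2.$$

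The third series in (8) shows that $e_k^2$ converges a.s. The second series, together with $\sum_k\alpha_k=\infty$, shows that the limit is zero. Since $\rho$ is continuous, a.s. every accumulation point of $\{x_k\}$ is a minimizer.

*Step 2: The iterates converge along $X^*$.* Let $z,z'\in X^*$. The midpoint of $\Pi_\omega[z]$ and $\Pi_\omega[z']$ lies in $X_\omega$, so the parallelogram law gives

$$\rho_*^2\le\rho\big(\tfrac{z+z'}2\big)^2\le\tfrac14\mathsf E\big[\|r_\omega(z)+r_\omega(z')\|^2\big]=\rho_*^2-\tfrac14\mathsf E\big[\|r_\omega(z)-r_\omega(z')\|^2\big].$$

Thus $r_\omega(z)=r_\omega(z')$ a.s., which means that $z-z'=\Pi_\omega[z]-\Pi_\omega[z']$ a.s. By (1) and (3), a.s. for all $k$,

$$(z-z')^T(x_k-x_{k-1})=\alpha_ks_k(z)-\alpha_ks_k(z'). \tag{9}$$

The right side is absolutely summable by (8), so $(z-z')^Tx_k$ converges a.s. Let $L$ be the linear span of $X^*-X^*$. Finitely many differences $z-z'$ span $L$. Hence, on a single event of probability one, $u^Tx_k$ converges for every $u\in L$.

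*Step 3: The iterates converge.* By (7) and Fatou's lemma, $\liminf_k\|x_k\|<\infty$ a.s. By (8), $\delta_k\to0$ a.s. Fix a sample path on which these facts and the conclusions of Steps 1 and 2 hold.

The path has an accumulation point $y\in X^*$. If $y'$ is any accumulation point, then $u=y-y'$ lies in $L$. Convergence of $u^Tx_k$ gives $u^Ty=u^Ty'$, so $y'=y$.

Suppose that $\|x_k-y\|>\epsilon$ infinitely often, for some $\epsilon>0$. The path then exits the closed ball of radius $\epsilon$ around $y$ infinitely many times. Since $\delta_k\to0$, the exit points accumulate on the boundary of that ball. This contradicts the uniqueness of the accumulation point. Hence $x_k\to y$. ∎

We can now state the first equivalence, which contains [9, Propositions 2 and 3].

*Proposition 3:* Under Assumptions 1–3, the iterates (1) converge a.s. if and only if $X^*\ne\emptyset$. In that case, their limit lies in $X^*$ a.s. If $X^*=\emptyset$, they converge with probability zero.

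*Proof:* If $X^*\ne\emptyset$, apply Proposition 2. Conversely, by Proposition 1 and the continuity of $\mathscr R$, outside a null set every convergent path has a minimizer as its limit. So convergence with positive probability implies $X^*\ne\emptyset$. ∎

## IV. Existence of a Common Point

We now take $\alpha_k\equiv1$, so that method (1) becomes

$$x_k=\Pi_{\omega_k}[x_{k-1}],\qquad k\ge1. \tag{10}$$

*Assumption 4:* The set $\mathscr I$ is finite, and $\omega$ takes each value in $\mathscr I$ with positive probability.

Let $X=\bigcap_{i\in\mathscr I}X_i$. The second equivalence contains the convergence assertion of [9, Proposition 4] and the characterization in [9, Proposition 5].

*Proposition 4:* Under Assumptions 1, 2 and 4, the following statements about the iterates (10) are equivalent:

(a) The set $X$ is nonempty.

(b) Almost surely, $\{x_k\}$ converges and $\mathscr R(x_k)\to0$.

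(c) The sequence $\{x_k\}$ converges with positive probability.

When they hold, the limit lies in $X$ a.s.

*Proof:* If (a) holds, then $\mathscr R^*=0$, and $X^*=X$ by Assumption 4. Proposition 2 gives a.s. convergence to a point of $X$, and the continuity of $\mathscr R$ gives (b). Clearly, (b) implies (c).

Finally, a.s. every index $i$ is sampled infinitely often, and $x_k\in X_i$ whenever $\omega_k=i$. If such a path converges, its limit belongs to each of the closed sets $X_i$. So (c) implies (a). ∎

## V. Discussion

We have obtained both existence criteria of [9] from inequality (5) and the convergence of nonnegative series with finite expectation. For a deterministic $x_0$ and $\alpha_k\le1$, the proof gives two further facts. First, by (7) and (9), the projection of the trajectory on the affine hull of $X^*$ has finite expected length under the hypotheses of Proposition 2. Second, Propositions 1 and 2 need only that each $\omega_k$ has the law of $\omega$ and is independent of the current point $x_{k-1}$. Independence from the whole past, which underlies the supermartingale approach, is not used.

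The argument relies on finite dimension, which is the setting of [9], so it does not replace the Hilbert space results in [3], [4]. The rate estimates of [9] are separate from the equivalences, and we have not revisited them.

## References

[1] A. Arakcheev and H.H. Bauschke, *Fejér and Fejér\* monotonicity: New results and limiting examples*, arXiv:2512.17039, 2025.

[2] H.H. Bauschke and P.L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.

[3] P.L. Combettes and J.-C. Pesquet, *Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping*, SIAM Journal on Optimization **25** (2015), 1221–1248.

[4] D. Cortild, C. Cartis, and J. Peypouquet, *Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance*, arXiv:2604.22581, 2026.

[5] N. Hermer, D.R. Luke, and A. Sturm, *Random function iterations for consistent stochastic feasibility*, arXiv:1808.05426, 2018.

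[6] A.N. Iusem and A.R. De Pierro, *On the set of weighted least squares solutions of systems of convex inequalities*, Commentationes Mathematicae Universitatis Carolinae **25** (1984), no. 4, 667–678.

[7] X. Li and A. Milzarek, *A unified convergence theorem for stochastic optimization methods*, arXiv:2206.03907, 2022.

[8] J.I. Madariaga, *Convergence of the iterates of the stochastic proximal gradient method*, arXiv:2604.13388, 2026.

[9] A. Nedić, *Random projection algorithms for convex set intersection problems*, 49th IEEE Conference on Decision and Control, 2010, pp. 7655–7660.

[10] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bulletin of the American Mathematical Society **73** (1967), 591–597.

[11] A.M. Ostrowski, *Solution of equations and systems of equations*, 2nd ed., Academic Press, 1966.

[12] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, Optimizing Methods in Statistics (J.S. Rustagi, ed.), Academic Press, 1971, pp. 233–257.

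[13] O. Sebbouh, R.M. Gower, and A. Defazio, *Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball*, arXiv:2006.07867, 2020.
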